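# On the fastest convergence rates of suprema in the presence of large trends

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum over $[0,T]^d$ of a smooth homogeneous Gaussian field of finite range plus a trend $\lambda_TG(t/T)$. For zero or Laplace regular trends, the double exponential approximation is known to have error at least of order $1/\log T$, even over three points. We ask whether another trend can do better, and how large it must be. Let $G$ have Hölder smoothness $\alpha$, let $\max G-G$ vanish to order at least $\alpha$ at some point, and let $\log\lambda_T\sim\theta\alpha\sqrt{8d^{-1}\log T}$. If $\theta$ lies strictly between the largest zeros of the Hermite polynomials $H_m$ and $H_{m+1}$, the best rate attainable along a subsequence is exactly $(\log T)^{-m}$. We find the sharp constant, and three points are replaced by $2m+1$. We also find the best power rate for $\lambda_T=T^\gamma$, asymptotically as $\gamma\to0$. Finally, we construct a smooth density and slightly oversmoothing, non-monotone bandwidths for which the maximal deviation of the kernel estimate converges to the double exponential law at a power rate along the whole sequence of sample sizes.

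*Key words and phrases:* Gaussian fields, kernel estimation, Gumbel law, Hermite polynomials, Gauss–Lobatto quadrature.

## 1 Introduction and Main Results

Let $y_1,y_2,\dots$ be independent random vectors in $R^d$ with density $f$. The kernel estimate and its normalized deviation on $I^d=[0,1]^d$ are

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-y_i}{h_n}\Big),\qquad \xi_n(x)=\sqrt{nh_n^d}\;\frac{f_n(x)-f(x)}{\sigma\sqrt{f(x)}},\qquad\sigma^2=\int K^2 .$$

Fix $\alpha>0$. Let $\mathcal H(\alpha)$ be the class of functions whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. We assume

**K**: $K$ is a radial probability density of class $C^4$ with compact support.

**D**: $f$ is positive and of class $\mathcal H(2+\alpha)$ in a neighbourhood of $I^d$.

Convergence of maximal deviations to $\Lambda(z)=\exp(-e^{-z})$ goes back to Bickel and Rosenblatt (1973), and it is slow. Hall (1979) showed that no normalization beats the rate $1/\log n$ for independent normal maxima; see Lei, Ma and Tian (2025) for exact constants under the usual normalizations. Konakov and Piterbarg (1982, 1983) found the same order for Gaussian processes and kernel estimates, and Hall (1991) proved that it cannot be improved even over three points. Konakov (1994) extended the three point bound to trends $\lambda_TG(t/T)$ with $\lambda_T=T^{o(1)}$. He assumed *Laplace regularity*, that is, $\int e^{-s(\max G-G)}dx\sim Cs^r$ as $s\to\infty$.

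The faster approximations known to us all abandon $\Lambda$. They use penultimate laws (Cohen (1982)), accompanying laws (Konakov and Piterbarg (1994), Konakov, Panov and Piterbarg (2020)), or Gaussian and bootstrap couplings (Chernozhukov, Chetverikov and Kato (2016)).

Here we keep $\Lambda$ and ask whether the trend itself can remove the logarithmic barrier, and at what amplitude. We begin with the Gaussian model

$$M_T=\max_{t\in[0,T]^d}\big(\xi(t)+\lambda_TG(t/T)\big)-\lambda_TG_0,\qquad G_0=\max_{I^d}G,$$

under the following standing conditions.

**X**: $\xi$ is a centered homogeneous Gaussian field with unit variance, and its covariance function is of class $C^8$ with compact support.

**G**: $G\in\mathcal H(\alpha)$, and $R=G_0-G$ satisfies $R(x)\le C|x-x^0|^\alpha$ for some $x^0\in I^d$.

**L**: $1\le\lambda_T\le T^{\gamma_0}$, where $\gamma_0=\gamma_0(\xi,\alpha)>0$ is fixed in Section 2.

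For $\alpha\le2$ the inequality in **G** holds automatically at an interior point of maximum.

Let $Z$ be a standard normal variable and $\varphi$ its density. Let $H_k$ be the monic Hermite polynomials orthogonal for $\varphi$, and $x_k$ the largest zero of $H_k$. Thus $x_1=0$, $x_2=1$, $x_3=\sqrt3$, and $x_k\sim2\sqrt k$ (Szegő (1975)). We use the following known result. Its nondegeneracy hypotheses hold because **X** gives a spectral density.

**Theorem A** (Piterbarg (1996), Section 5; Taylor, Takemura and Adler (2005)). *For each $\ell>0$ there is $\eta>0$ such that*

$$P\Big(\max_{[0,\ell]^d}\xi>v\Big)=\sum_{j=0}^d\ell^j\psi_j(v)+O\big(e^{-(1+\eta)v^2/2}\big),\qquad v\to\infty .$$

*Here $\psi_0(v)=P(Z>v)$, and $\psi_j=A_jH_{j-1}\varphi$ for $j\ge1$, with $A_j>0$ depending only on $\xi$.*

**Definition.** For a nonempty set $J$ of real numbers put

$$\Delta(z)=P(a(M_T-b)\le z)-\Lambda(z),\qquad D_T(J)=\inf_{a>0,\;b}\ \sup_{z\in J}|\Delta(z)|,$$

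$$\mathcal E_k(J)=\inf\Big\{\sup_{z\in J}\Lambda'(z)|Q(z)|:\ Q\text{ is a monic polynomial of degree }k\Big\}.$$

We write $D_T$ when $J$ is the whole line. Note that $\mathcal E_k(J)>0$ if and only if $J$ has at least $k+1$ points. We set

$$u=\sqrt{2d\log T},\qquad\gamma_T=\frac{\log\lambda_T}{\log T},\qquad\theta_T=\frac{d\log\lambda_T}{2\alpha u}=\frac{\gamma_Tu}{4\alpha}.$$

**Theorem 1.** *Let $m\ge1$, $x_m<\theta\le x_{m+1}$ and*

$$c_m(\theta)=\frac{(m-1)!}{(2m)!}\cdot\frac{|H_{m+1}(\theta)|}{H_{m-1}(\theta)}.$$

*(a) If $\limsup\theta_T\le\theta$, then for every $G$ and $J$*

$$\liminf_{T\to\infty}\,(2d\log T)^mD_T(J)\ \ge\ c_m(\theta)\,\mathcal E_{2m}(J).\tag{1}$$

*(b) If $\theta_T\to\theta$, then for every $J$ equality holds in (1) for some radial $G$ with a single point of maximum.*

**Example.** Let $\alpha=2$ and $\lambda_T=\exp(\theta\sqrt{32d^{-1}\log T})$. For $\theta<1$ the three point bound holds without Laplace regularity, with $c_1=(1-\theta^2)/2$. At $\theta=1$ it fails. For $1<\theta<\sqrt3$ the best rate is $(\log T)^{-2}$, five points are needed to detect it, and $c_2=(3-\theta^2)/24$.

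The next theorem treats larger amplitudes. Put

$$\delta_T=\gamma_T^{\theta_T^2/2}=T^{-\frac d{16\alpha^2}\gamma_T^2\log(1/\gamma_T)} .$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\gamma_1\in(0,\gamma_0]$ with the following property. If $\theta_T\to\infty$ and $\gamma_T\le\gamma_1$, then*

*(a) for every $G$ we have $D_T\ge\delta_T^{1+\varepsilon}$ for all large $T$;*

*(b) for some $G$ we have $D_T\le\delta_T^{1-\varepsilon}$ along a sequence $T\to\infty$.*

Both theorems, with the same proofs, hold when $(T,\lambda_T)$ runs through any sequence with $T\to\infty$. In particular, $\lambda_T=T^{o(1)}$ never gives a power rate for $D_T$.

The acceleration can also hold for all large $T$, but then the amplitude must jump.

**Theorem 3.** *(a) For every $\varepsilon>0$ there are $G$, amplitudes $\lambda_T\le T^\varepsilon$ and $c>0$ such that $D_T\le T^{-c}$ for all large $T$.*

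*(b) If $\lambda_T$ is continuous in $T$, then $\limsup\,(2d\log T)D_T(J)\ge\mathcal E_2(J)/2$ for every $G$ and $J$.*

For density estimates, with $\nabla^2$ denoting the Laplacian, put

$$T=h_n^{-1},\qquad\lambda_T=\sigma^{-1}n^{1/2}h_n^{2+d/2},\qquad G=k_2\frac{\nabla^2f}{\sqrt f},\qquad k_2=\frac1{2d}\int|y|^2K(y)dy .$$

Define $\widehat D_n(J)$ and $\widehat D_n$ like $D_T(J)$ and $D_T$, with $\max_{I^d}\xi_n$ in place of $M_T$. Conditions **G** and **L** remain in force, with $\gamma_0=\gamma_0(K,\alpha)$.

**Theorem 4.** *(a) Theorems 1(a) and 2(a) hold for $\widehat D_n$. If $\alpha$ is not an integer, so do Theorems 1(b) and 2(b), with a suitable density $f$.*

*(b) For all $\alpha,\varepsilon>0$ there are a density $f$, bandwidths $n^{-1/(d+4)}\le h_n\le n^{\varepsilon-1/(d+4)}$ and $c>0$ such that*

$$\widehat D_n\le n^{-c}\quad\text{for all large }n .$$

*The same bound holds for $\max_{I^d}|\xi_n|$.*

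*(c) If $h_n$ is nonincreasing, then $\limsup\,(2d\log h_n^{-1})\widehat D_n(J)\ge\mathcal E_2(J)/2$ for every $f$ and $J$.*

The accelerating trends are specially constructed, and the normalizations depend on them. So the results describe what is possible and do not give a statistical procedure.

The proofs rest on two observations. An exponential density convolved with $\varphi$ stays exponential, so a suitable spread of trend values cancels the curvature of the Gaussian tail. But smoothness confines the relevant values to an interval of length about $2\theta_T$. After tilting, the problem is how well a law on that interval can imitate the normal law. Lemma 3 answers this by the classical Chebyshev–Markov argument (Karlin and Studden (1966)).

Theorem 2(b) uses a tilted form of the "super-flat" Gauss–Hermite mixtures of Polyanskiy and Wu (2020). Their lower bound concerns a complex disc and leaves the constant in the exponent unspecified. Theorem 2(a) requires a real interval and the sharp constant.

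## 2 Auxiliary lemmas

All estimates are for large $T$, and we write $\lambda=\lambda_T$. Put

$$\psi=\psi_d=A_d(-\partial)^{d-1}\varphi,\qquad N(v)=T^d\int_{I^d}\psi(v+\lambda R(x))\,dx .$$

Let $\kappa\in(0,1/10]$ be small, $\gamma_0=\alpha\kappa/2$ and $v_*=(1-\kappa)u$. Then

$$T^d=e^{u^2/2},\qquad\lambda^{d/\alpha}=e^{2\theta_Tu},\qquad\theta_T\le\kappa u/8 .$$

For large $v$ we have $v-1\le-\psi'(v)/\psi(v)\le v$, and hence

$$e^{-vy-y^2/2}\le\psi(v+y)/\psi(v)\le e^{-(v-1)y-y^2/2},\qquad y\ge0.\tag{2}$$

By **G**, the set $\{\lambda R\le1/u\}$ has volume at least $c(\lambda u)^{-d/\alpha}$. Therefore

$$N(v)\ge c\,u^{-d/\alpha}e^{-2\theta_Tu}\,T^d\psi(v),\qquad v_*\le v\le2u.\tag{3}$$

The first lemma is an accompanying law of the kind found by Konakov and Piterbarg (1994). We prove it because our trends may be much larger than $u$.

**Lemma 1.** *If $\kappa=\kappa(\xi,\alpha)$ is small enough, then*

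$$\sup_{v\ge v_*}\big|P(M_T\le v)-e^{-N(v)}\big|\le T^{-\kappa},\qquad P(M_T\le v_*)\le2T^{-\kappa}.$$

**Proof.** Let $v\ge v_*-1$. Call a closed unit lattice cube in $[0,T]^d$ *high* if $\xi(t)-\lambda R(t/T)>v$ somewhere on it. Let $I_Q$ indicate that $Q$ is high and that no lexicographically earlier cube touching $Q$ is high. Then $W=\sum I_Q$ vanishes exactly when no cube is high.

The correlations between disjoint cubes are bounded away from 1. Borell's inequality for $\xi(s)+\xi(t)$ shows that two disjoint cubes are both high with probability $O(e^{-(1+\eta)v^2/2})$, for some $\eta=\eta(\xi)>0$. Decrease $\eta$ so that Theorem A holds for $\ell=1,\dots,d+2$. Put

$$p=T^{-d+3d\kappa},\qquad p_1=T^{-d(1+\eta)(1-2\kappa)} .$$

At all levels above $v_*-2$, the functions $\psi_j,\psi_j'$ are $O(p)$ and the remainders just mentioned are $O(p_1)$. For distinct touching cubes $I_QI_{Q'}=0$. Thus $EI_Q=O(p)$ and $EI_QI_{Q'}=O(p_1)$ for all $Q\ne Q'$. The indicators have bounded dependence neighbourhoods, so the Chen–Stein bound (Arratia, Goldstein and Gordon (1989), Theorem 1) gives

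$$|P(W=0)-e^{-EW}|\le CT^d(p^2+p_1).$$

Let $q(v)$ be the value of $EI_Q$ for an interior cube when $R\equiv0$. In that case, on $[0,\ell]^d$ with integer $\ell\ge2$, the mean $EW$ is a polynomial in $\ell$ with leading term $q(v)\ell^d$. For fixed $\ell$ also

$$0\le EW-P(W\ge1)\le EW(W-1)=O(p_1).$$

Take the $d$-th finite difference over $\ell=2,\dots,d+2$ and compare with Theorem A. This gives $q(v)=\psi(v)+O(p_1)$.

For general $R$, the mean $EI_Q$ is the difference of the exceedance probabilities of $Q\cup U$ and of $U$, where $U$ is the union of the earlier cubes touching $Q$. On $Q\cup U$ the trend oscillates by at most $\omega=C\lambda T^{-\min(\alpha,1)}$. Freeze it at any $t\in Q$. By Theorem A, applied to each cube, both probabilities change by $O(\omega p+p_1)$. Thus for interior $Q$

$$EI_Q=\psi(v+\lambda R(t/T))+O(\omega p+p_1),\qquad t\in Q.$$

Boundary cubes and incomplete cubes contribute $O(T^{d-1}p)$. The total error is

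$$O\big(T^d(p^2+p_1+\omega p)+T^{d-1}p\big),$$

which is $o(T^{-\kappa})$ for small $\kappa$. Finally, (3) gives $N(v_*)\ge cu^{-d/\alpha}e^{\kappa u^2/4}$, which proves the second assertion. ∎

**Lemma 2.** *If $v\ge v_*$ and $N(v)\asymp1$, then $u-4\theta_T-o(1)\le v\le u+o(1)$ and*

$$T^d\psi(v+y)\le Cu^{d/\alpha}\exp\big(2\theta_Tu-(v-1)y-y^2/2\big),\qquad y\ge0.\tag{4}$$

**Proof.** The bound $N(v)\le T^d\psi(v)$ gives $v\le u+o(1)$. Then (3) and (2) give (4). At $y=0$, (4) implies $u^2-v^2\le4\theta_Tu+C\log u$. Divide by $u+v$. ∎

**Lemma 3.** *(a) Let $x_m<\theta\le x_{m+1}$. If $\zeta$ takes values in an interval of length $2\theta$ and has the moments of $Z$ up to order $2m-1$, then*

$$EZ^{2m}-E\zeta^{2m}\ge(2m)!\,c_m(\theta).$$

*Equality holds for a law $\pi^\theta$ with $m+1$ atoms in $[-\theta,\theta]$.*

*(b) Some symmetric, finitely supported law on $[-2\sqrt m,2\sqrt m]$ has the moments of $Z$ up to order $2m-1$, and none of its even moments exceeds that of $Z$.*

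**Proof.** (a) Put $\rho=H_{m+1}(\theta)/H_{m-1}(\theta)\le0$. The polynomial

$$q=(H_{m+1}-\rho H_{m-1})/(x^2-\theta^2)$$

is monic of degree $m-1$, and $q^2$ is even. If $s$ is the midpoint of the interval, then $Q=((x-s)^2-\theta^2)q^2$ is monic of degree $2m$ and $Q(\zeta)\le0$. Hence

$$EZ^{2m}-E\zeta^{2m}=EQ(Z)-EQ(\zeta)\ge E(Z^2-\theta^2)q^2(Z)=-\rho\,(m-1)! .$$

Consider the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1},\sqrt{m+\rho}$. Here $m+\rho=\theta H_m(\theta)/H_{m-1}(\theta)>0$. Let $\pi^\theta$ be its spectral measure at the first basis vector; this is the Gauss–Lobatto rule. Its moments are weighted sums over closed paths. They agree with those of $Z$ up to order $2m-1$, because such paths do not use the last edge.

The atoms are the $m+1$ zeros of the characteristic polynomial $H_{m+1}-\rho H_{m-1}$. By interlacing only one of them exceeds $x_m$, and it is $\theta$. By symmetry all lie in $[-\theta,\theta]$. For $s=0$ the polynomial $Q$ vanishes at each atom, which gives equality.

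(b) Use the matrix of size $m$ with off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$, which gives the Gauss–Hermite rule. Its norm is at most $2\sqrt m$. Its closed paths are among those counted by the normal moments, and none of length at most $2m-1$ is missing. ∎

Let $Y_v=\lambda R(x)$, where $x$ is a random point of $I^d$ with density $T^d\psi(v+\lambda R(x))/N(v)$.

**Lemma 4.** *Let $x_m<\theta\le x_{m+1}$. Suppose that along a sequence $T\to\infty$, whenever $v\ge v_*$ and $N(v)\asymp1$, we have $Ee^{sY_v}=O(1)$ and $P(Y_v>2\theta+s)\to0$ for every $s>0$. Then (1) holds along this sequence.*

**Proof.** We may assume that $J$ has at least $2m+1$ points. Consider any subsequence and any $a,b$ for which $u^{2m}\sup_J|\Delta|$ has a finite limit. For fixed $z\in J$, Lemma 1 gives $b+z/a\ge v_*$. Put $r(z)=z+\log N(b+z/a)$. Then $r(z)\to0$ and

$$\Delta(z)=-\Lambda'(z)r(z)(1+o(1))+O(T^{-\kappa}).\tag{5}$$

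Fix $z_0<z_1$ in $J$ and let $v=b+z_0/a$. Along a further subsequence $Y_v$ converges in law to some $Y\in[0,2\theta]$. The entire functions

$$\Phi_T(t)=e^{vt}\frac{N(v+t)}{N(v)}=e^{-t^2/2}E\Big[e^{-tY_v}\frac{H_{d-1}(v+Y_v+t)}{H_{d-1}(v+Y_v)}\Big]$$

converge locally uniformly to $e^{-t^2/2}Ee^{-tY}$. In particular $N(v+w/v)/N(v)\to e^{-w}$ for each $w$. Since $N$ decreases and $N(b+z_1/a)/N(v)\to e^{z_0-z_1}$, we get $a\sim v$. So $a\to\infty$ and $a\le u(1+o(1))$.

Write $\log\Phi_T(t)=\sum s_{j,T}t^j$ near zero. Then $s_{j,T}\to s_j$, and for $j\ge2$ the number $(-1)^jj!\,s_j$ is the difference of the $j$-th cumulants of $Y$ and $Z$. The function $r(z)$ differs from $\log\Phi_T((z-z_0)/a)$ by an affine function. Therefore

$$a^{2m}r(z)=Q_T(z)+o(1),$$

where $Q_T$ has degree at most $2m$, and its coefficient of $(z-z_0)^j$ is $a^{2m-j}s_{j,T}$ for $2\le j\le2m$.

By (5), $Q_T$ is bounded at $2m+1$ points, so its coefficients are bounded. Hence $s_j=0$ for $2\le j<2m$. Along a subsequence $Q_T$ tends to a polynomial whose coefficient of $z^{2m}$ is $s_{2m}$. Lemma 3(a), applied to $Y-EY$, gives $|s_{2m}|\ge c_m(\theta)$. Now (5) yields (1). ∎

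The last lemma turns prescribed measures into one fixed trend. For a measure $\pi$ and $a>0$ put

$$F_0(t)=e^{-t^2/2}\int e^{-t\zeta}\pi(d\zeta)=\sum_{j\ge0}\frac{(-t)^j}{j!}\int H_j\,d\pi,\qquad F=(1-a^{-1}\partial)^{d-1}F_0 .\tag{6}$$

**Lemma 5.** *Let $\liminf\theta_T>0$. For each $k\ge1$ let $\eta_k\in(0,1)$. For all large $T$ let $\pi_{k,T}$ be a finitely supported positive measure of mass at most 2 on $[-\vartheta,\vartheta]$, where $\vartheta=(1-\eta_k)\theta_T$. Put $a=u-\theta_T$ and $b=a-\vartheta$.*

*Then there are $T_k\to\infty$ and a radial $R\ge0$, satisfying **G** and vanishing only at the centre $x^0$ of $I^d$, such that for $T=T_k$ and $\pi=\pi_{k,T}$*

$$|N(b+z/a)-e^{-z}F(z/a)|\le e^{-\eta_k\theta_Tu/(5d)},\qquad z\ge-2\log u.\tag{7}$$

*Each $T_k$ can be taken arbitrarily large, and the $\mathcal H(\alpha)$ norm of $R$ on the whole space arbitrarily small.*

**Proof.** *Step one.* Fix $k$ and write $\eta=\eta_k$, $L=\theta_Tu\ge cu$. Let $\nu$ be the sum of an atom of mass $e^{-(2-\eta/2)L}$ at zero and the image, under $\zeta\mapsto\vartheta+\zeta$, of

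$$\frac{\pi(d\zeta)}{A_dT^da^{d-1}\varphi(a+\zeta)} .$$

Since $0<a+\zeta\le u-\eta\theta_T$, the mass of $\nu$ is $O(e^{-\eta L/2})$. From $\psi=A_d(-\partial)^{d-1}\varphi$ we get

$$T^d\int\psi(b+t+y)\,\nu(dy)=e^{-at}F(t)+e^{-(2-\eta/2)L}T^d\psi(b+t).\tag{8}$$

For $at\ge-2\log u$ the first term is positive and at most $u^C$. The second is at most $u^Ce^{-\eta L/2}$, because $b=u-(2-\eta)\theta_T$.

*Step two.* Let $\rho_1$ be the radius of a ball whose volume is the mass of $\nu$. Take the nondecreasing step function $S$ for which $S(|x|)$ carries Lebesgue measure on $\{|x|\le\rho_1\}$ to $\nu$, and put $S=u$ beyond $\rho_1$. It vanishes below $\rho_0=ce^{-(2-\eta/2)L/d}$. Let $\chi$ be a $C^\infty$ probability density supported in $[0,1]$, and put

$$\tau=e^{-\eta L/(4d)},\qquad\widetilde S(\rho)=\int S(\rho e^{-\tau s})\chi(s)\,ds,\qquad R_k(x)=\lambda^{-1}\widetilde S(|x-x^0|).$$

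The derivatives of $R_k$ of order $j$ are $O(u\lambda^{-1}(\tau\rho_0)^{-j})$. So both the $\mathcal H(\alpha)$ norm of $R_k$ and $\sup R_k(x)|x-x^0|^{-\alpha}$ are at most

$$Cu\lambda^{-1}(\tau\rho_0)^{-\alpha}=C'ue^{-\alpha\eta L/(4d)}\to0.\tag{9}$$

We have $S(\rho e^{-\tau})\le\widetilde S(\rho)\le S(\rho)$, the function $\psi$ decreases at the levels involved, and $T^d\psi(b+t+u)\le T^{-d}$. Hence $N(b+t)$, computed for $R_k$, lies between (8) and $e^{d\tau}$ times (8), up to $O(T^{-d})$.

*Step three.* Choose $T_1<T_2<\dots$ successively, so large that:

- the bound (9) is at most a prescribed small multiple of $2^{-k}$;
- the ball $B_k=\{|x-x^0|\le2\rho_1\}$ lies in $I^d$, and $R_1,\dots,R_{k-1}$ vanish on it;
- $\sup R_k\le2^{-k}T_{k-1}^{-2d-\gamma_0}$ for $k\ge2$.

Put $R=\sum R_k$. At $T=T_k$ we have $\lambda R\ge\lambda R_k=u$ outside $B_k$, and $0\le\lambda(R-R_k)\le T^{-2d}$ inside. So replacing $R_k$ by $R$ changes $N$ by $O(T^{-d})$. The total error is at most $u^C\tau+CT^{-d}$, which gives (7) when $T_k$ is large. ∎

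We record a consequence. In the setting of Lemma 5 put

$$r(z)=F(z/a)-1,\qquad e_T=T^{-\kappa}+e^{-\eta_k\theta_Tu/(5d)},$$

and suppose that $|r|\le1/2$ on $[-2\log u,0]$. Lemma 1, (7) and Taylor's formula give, for large $k$ and $z\ge-2\log u$,

$$|\Delta(z)|\le Ce^{-|z|}|r(z)|+e_T,\qquad|\Delta(z)+\Lambda'(z)r(z)|\le Ce^{-2|z|}r^2(z)+e_T.\tag{10}$$

For $z<-2\log u$, monotonicity gives $|\Delta(z)|\le2e_T$.

## 3 Proofs of Main Results

**Proof of Theorem 1.** (a) Let $v\ge v_*$ and $N(v)\asymp1$. By Lemma 2, $v\sim u$, and for each $s>0$ there is $c>0$ such that $T^d\psi(v+y)\le e^{-cuy}$ for $y\ge2\theta+s$. Thus Lemma 4 applies.

(b) Choose $\eta_k\to0$ with $\theta^{(k)}=(1-2\eta_k)\theta>x_m$. Choose monic polynomials $Q_k$ of degree $2m$ with $\sup_J\Lambda'|Q_k|\to\mathcal E_{2m}(J)$. Fix $k$ and put $c_*=c_m(\theta^{(k)})$.

For a measure with $m+1$ atoms, the Taylor coefficients of $F$ of orders $0,\dots,2m$ are polynomials in the atoms, the weights and $1/a$. At $1/a=0$ and $\pi=\pi^{\theta^{(k)}}$, Lemma 3 and (6) give

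$$F(t)=1-c_*t^{2m}+O(t^{2m+1}).$$

At this point the differential with respect to the atoms and weights is onto. Otherwise a nonzero polynomial of degree at most $2m$ would have $m+1$ double zeros.

The coefficients of $a^{-2m}Q_k(at)$ tend to those of $t^{2m}$ as $a\to\infty$. The implicit function theorem therefore gives measures $\pi_{k,T}$, whose atoms and weights tend to those of $\pi^{\theta^{(k)}}$, such that

$$r(z)=-c_*a^{-2m}Q_k(z)+O(|z/a|^{2m+1}).$$

The remainder is uniform over real $z$, since the derivatives of $F$ are bounded on the line uniformly in $T$. For large $T$ these measures satisfy the hypotheses of Lemma 5. If the $T_k$ grow fast enough, (10) gives

$$\sup_z\big|u^{2m}\Delta(z)-c_m(\theta^{(k)})\Lambda'(z)Q_k(z)\big|\le1/k$$

at $T=T_k$ for all large $k$. Let $k\to\infty$. ∎

**Proof of Theorem 2.** We drop the index $T$ from $\theta,\gamma,\delta$. Recall that $u=4\alpha\theta/\gamma$ and $\log(1/\delta)=\frac12\theta^2\log(1/\gamma)$. So for fixed $C,\eta,\varepsilon'>0$, small $\gamma_1$ and large $T$,

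$$u^C\gamma^{-2}e^{C\theta^2}\le\delta^{-\varepsilon'},\qquad T^{-\kappa}+e^{-\eta\theta u/(5d)}+e^{-u^2/4}\le\delta^2.\tag{11}$$

Below, the constants in the factors $e^{C\theta^2}$ do not depend on $G$.

(b) Take $\eta_k=\eta=\varepsilon/4$ and $m=\lfloor(1-\eta)^2\theta^2/4\rfloor$, and apply Lemma 5 to the law of Lemma 3(b). For complex $t$,

$$|F_0(t)-1|\le e^{|t|^2/2}\sum_{j\ge m}\frac{|t|^{2j}}{2^jj!}\le e^{|t|^2}\frac{|t|^{2m}}{m!}.$$

Cauchy's estimate on circles of radius $1/a$ gives, for $|z|\le u^2/4$,

$$e^{-|z|}|r(z)|\le Ce^{-|z|/2}\frac{(|z|+1)^{2m}}{a^{2m}m!}\le\Big(\frac{Cm}{u^2}\Big)^m\le(C\gamma)^{2m}\le\delta^{1-2\varepsilon/3}.$$

By (11), $|r|\le1/2$ on $[-2\log u,0]$. Now use (10) for $z\le u^2/4$ and monotonicity for $z>u^2/4$.

(a) Suppose that $\sup_z|\Delta(z)|\le\delta^{1+\varepsilon}$ along a sequence, for some $a,b$. Put

$$\eta=\varepsilon/10,\qquad y_*=2(1+\eta)\theta,\qquad m=\lceil(1+2\eta)^2\theta^2/4\rceil .$$

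*Step one.* By Lemma 1, $b\ge v_*$ and

$$|N(b+z/a)-e^{-z}|\le C\delta^{1+\varepsilon},\qquad z\ge0.\tag{12}$$

Lemma 2 gives $|b-1-u|\le5\theta$ and, for small $\gamma_1$,

$$T^d\psi(b+y)\le e^{-\eta uy/2-y^2/2},\qquad y\ge y_*.\tag{13}$$

The ratio $N(b+1/a)/N(b)$ equals $e^{-1}+o(1/u)$. By (2) it is at most $e^{-(b-1)/a}$, so $a\ge b-2$. By (2) and (13) it is at least $(1-o(1/u))e^{-(b+y_*+1)/a}$, so $a\le b+y_*+2$. Thus $s=a-b$ satisfies $|s|\le3\theta$.

Let $\pi$ be the image of $A_dT^da^{d-1}\varphi(b+\lambda R(x))\,dx$ under $\zeta=\lambda R(x)-s$. In the notation (6),

$$N(b+z/a)=(-\partial_z)^{d-1}\big[e^{-z}F_0(z/a)\big].$$

At $z=u^3$ the bracket and its first $d$ derivatives are $O(e^{-u^3})$. Integrating (12) $d-1$ times from that point gives

$$|F_0(t)-1|\le\delta':=u^{3d}e^{\theta^2}\delta^{1+\varepsilon},\qquad0\le t\le\theta^2/a.\tag{14}$$

*Step two.* By (14), $\pi$ has mass $1+o(1)$. Together with (13), this gives $|F_0(t)|\le e^{C\theta^2}$ for complex $|t|\le\theta$. Let $j_0=\lceil2\theta^2\rceil$. On the interval in (14), the Taylor terms of order above $j_0$ sum to at most

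$$e^{C\theta^2}(\theta/a)^{j_0}\le e^{C'\theta^2}\delta^4\le\delta'.$$

A polynomial of degree $j_0$ bounded by 1 on $[0,1]$ has coefficients at most $C^{j_0}$, as its Chebyshev expansion shows. Hence, for $j\le j_0$, the $j$-th coefficient of $F_0-1$ is at most $e^{C\theta^2}\delta'(a/\theta^2)^j$ in modulus.

For $j\le2m$ we have $\sqrt{j!}\le(C\theta)^j$. Also $(1+2\eta)^2\le1+\varepsilon/2$. So (6) and (11) give

$$\frac1{\sqrt{j!}}\Big|\int H_j\,d\pi-EH_j(Z)\Big|\le e^{C\theta^2}\delta'\gamma^{-2m}\le\delta^{\varepsilon/3},\qquad j\le2m.\tag{15}$$

*Step three.* Let $q_\pm$ be a multiple of $H_m(x)/(x\mp x_m)$ with $Eq_\pm^2(Z)=1$. Orthogonality gives $EZq_\pm^2(Z)=\pm x_m$. The polynomials $q_\pm^2$ and $xq_\pm^2$ have degree below $2m$, and by Gaussian hypercontractivity their $L^2(\varphi)$ norms are at most $C^m$. Expand them in Hermite polynomials and use (15). With $y=\zeta+s\ge0$ we obtain

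$$\int q_\pm^2\,d\pi=1+O(\delta^{\varepsilon/4}),\qquad\int y\,q_\pm^2\,d\pi=s\pm x_m+o(1).$$

The lower sign gives $s\ge x_m-o(1)$.

Cramér's inequality $H_j^2(x)\le Cj!\,e^{x^2/2}$ shows that $q_+^2(\zeta)\le Cm\,e^{y^2/2+6\theta y}$ for $y\ge y_*$. By (13), the range $y>y_*$ contributes $o(1)$ to $\int yq_+^2d\pi$. So the upper sign gives $s+x_m\le y_*+o(1)$.

Together these give $x_m\le(1+\eta)\theta+o(1)$. This contradicts $x_m\sim2\sqrt m\sim(1+2\eta)\theta$. ∎

**Proof of Theorem 3.** (a) Let $x^0$ be the centre of $I^d$, $w=-d\log|x-x^0|$ and $p=\lceil\alpha\rceil+1$. Take a smooth $\beta$ with $0\le\beta(t)\le\max(t,0)$ and $\beta(t)=t$ for $t\ge1$. Define

$$R(x)=\sum_{i\ge i_0}e^{-p2^i}\beta(2^i-w).\tag{16}$$

The $i$-th term vanishes for $|x-x^0|\le e^{-2^i/d}$, and its $C^{p-1}$ norm on a fixed ball is $O(2^ie^{-2^i})$. So **G** holds, and the norm of $R$ is small when $i_0$ is large.

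Let $\tau>0$ be a small constant, and take $\ell=2^k$ with $\ell\asymp\log T$ and $\ell\le\tau\log T$. Put

$$s_k=\sum_{i\ge k}e^{-p2^i},\qquad a^2=u^2-\tfrac32\ell,\qquad\lambda=\frac1{as_k}.\tag{17}$$

For small $\tau$ we have $T^c\le\lambda\le T^{\min(\varepsilon,\gamma_0)}$. Let

$$\ell'=s_k^{-1}\sum_{i\ge k}2^ie^{-p2^i}=\ell+o(1),\qquad Y(w)=(\ell'-w)/a .$$

Then $\lambda R=Y(w)$ on the window $\ell/2\le w\le\ell-1$, and $\lambda R\ge Y(w)\ge0$ for $w<\ell/2$.

The volume element is $\omega_de^{-w}dw$, where $\omega_d$ is the volume of the unit ball. Replace $\lambda R$ by $Y(w)$ for all real $w$, and substitute $y=v+Y(w)$. Since $\int\psi(y)e^{ay}dy=A_da^{d-1}e^{a^2/2}$, the result is exactly exponential:

$$\omega_dT^d\int_{-\infty}^\infty\psi(v+Y(w))e^{-w}dw=A_d\,\omega_da^dT^de^{a^2/2-av-\ell'}=e^{-a(v-b)}.\tag{18}$$

This defines $b=a-\ell/(4a)+o(1)$.

Let $v=b+z/a$ with $|z|\le\ell/20$. Then $v\ge v_*$ for small $\tau$, and

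$$y-a=(3\ell/4-w+z)/a+o(1).$$

Outside the window, therefore, $|y-a|\ge\ell/(6u)$. Moreover,

$$|\psi(y)|e^{ay}\le Ce^{a^2/2}(a+|y-a|)^{d-1}\varphi(y-a).$$

So the part of (18) outside the window, with $\psi$ replaced by $|\psi|$, is $O(e^{-z}e^{-\ell^2/(100u^2)})=O(e^{-z}T^{-c})$.

The same bound holds for the part of $N(v)$ outside the window. For $w<\ell/2$ this follows from monotonicity of $\psi$. The region $w>\ell-1$ contributes at most $CT^de^{-\ell}\psi(v)$, which is at most a constant times the part $\ell+1\le w\le\ell+2$ of (18).

Thus $N(b+z/a)=e^{-z}(1+O(T^{-c}))$ for $|z|\le\ell/20$. Lemma 1 gives a power bound for $\Delta$ on this range. Monotonicity extends it to all $z$, since $\ell\asymp\log T$.

(b) We use the idea of Pólya peaks. Let $V(r)$ be the volume of $\{R\le r\}$, and let $p=d/\alpha+1$. By **G**, $V(r)r^{-p}\to\infty$ as $r\to0$. Choose $r_k\ge1/k$ at which this function is at least half its supremum over $[1/k,\infty)$. Then $r_k\to0$ and

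$$V(tr_k)\le2t^pV(r_k),\qquad t\ge1 .$$

By continuity there are $T_k\to\infty$ at which

$$1\le\lambda ur_k\le C.\tag{19}$$

For $v_*\le v\le2u$, (2) gives $N(v)\ge cT^d\psi(v)V(r_k)$, and then

$$P(j\le uY_v<j+1)\le C(j+1)^pe^{-j/2},\qquad j\ge0 .$$

So Lemma 4 applies along $T_k$ with $m=1$ and every $\theta\in(0,1]$. Let $\theta\to0$. ∎

**Proof of Theorem 4.** *Step one.* The preceding proofs used the law of $M_T$ only through Lemma 1. We show that this lemma holds for $\max\xi_n-\lambda G_0$.

Under **L** we have $\log n\asymp\log T$ and $nh_n^d\ge\sigma^2T^4$. Let $\mathbb G_n$ be the empirical process and

$$g_x(y)=\sigma^{-1}T^{d/2}f(x)^{-1/2}K(T(x-y)).$$

Taylor's formula gives, uniformly in $x$,

$$\xi_n(x)=\mathbb G_ng_x+\lambda G(x)+O(\lambda T^{-\min(\alpha,1)}).$$

The class $\{g_x\}$ has constant envelope $B=CT^{d/2}$ and bounded second moments. It is Lipschitz in $x$ for the supremum norm, with constant $CBT$, and $\lambda G$ is Hölder with constant $C\lambda$. So the entropy parameter in Theorem 2.1 of Chernozhukov, Chetverikov and Kato (2016) is $O(\log n)$. For fixed $q\ge4$ and any $s\in(0,1)$, that theorem couples $\max(\mathbb G_ng_x+\lambda G(x))$ with its Gaussian counterpart to within

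$$O\big(n^{-1}+Bs^{-1/q}n^{1/q-1/2}\log n+(Bs^{-1}\log^2n)^{1/3}n^{-1/6}\big),$$

outside an event of probability $O(s+1/n)$. Since $Bn^{-1/2}\le CT^{-2}$, this error is $O(T^{-1/4})$ for $s=1/T$ and large $q$.

In terms of a white noise $W$, the Gaussian counterpart of $\mathbb G_ng_x$ is

$$\int g_x\sqrt f\,dW-\Big(\int g_xf\Big)\int\sqrt f\,dW .$$

Compare it with $\xi(Tx)=\sqrt{f(x)}\int g_x\,dW$. The field $\xi$ has covariance $\sigma^{-2}K*K$, so it satisfies **X**. The difference has standard deviation $O(T^{-1/2})$ and is $L^2$-Lipschitz with constant $O(T)$. By the inequalities of Dudley and Borell, its supremum is $O(T^{-1/4})$ with probability $1-O(1/T)$.

Thus, with the same probability, $\max\xi_n-\lambda G_0$ is within $O(T^{-1/4}+\lambda T^{-\min(\alpha,1)})$ of a copy of $M_T$. On $v\ge v_*-1$ the proof of Lemma 1 gave the error $o(T^{-\kappa})$, and there $|N'|=O(T^{3d\kappa})$. So Lemma 1 carries over if $\kappa$ is small. This proves the lower bounds in (a).

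If $h_n$ is nonincreasing, then $\lambda u$ tends to infinity and grows by at most a bounded factor from $n$ to $n+1$. Hence (19) can be met, which proves (c).

*Step two.* We realize the constructed trends by densities. Let $\alpha$ be non-integer; in (b) we may increase it. Let $\Omega$ be the ball of radius $d$ about the centre of $I^d$, and consider

$$k_2\nabla^2f=G\sqrt f\ \text{ in }\Omega,\qquad f=(4\operatorname{vol}\Omega)^{-1}\ \text{ on }\partial\Omega .$$

For $G=0$ there is a constant solution. By Schauder's theory (Gilbarg and Trudinger (1983), Chapter 6), the Dirichlet Laplacian is an isomorphism from $\mathcal H(2+\alpha)$ onto $\mathcal H(\alpha)$. The implicit function theorem gives a positive solution of mass below 1 for every $G$ of small norm. Extend it outside $\Omega$ to a probability density.

The functions $R$ of Lemma 5 and of (16) can be taken arbitrarily small. So we may use $G=G_0-R$ with a small $G_0>\max_{I^d}R$. This completes (a).

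*Step three.* For (b) use (16), and assume without loss of generality that $\varepsilon<1/(2d+8)$. Given $n$, take $\ell=2^k\in(\frac12\tau'\log n,\tau'\log n]$ with $\tau'$ small. Condition (17) becomes the following equation for $T$:

$$\sigma^{-1}n^{1/2}T^{-2-d/2}=s_k^{-1}\big(2d\log T-\tfrac32\ell\big)^{-1/2}.$$

As $T$ runs from $n^{1/(d+4)-\varepsilon}$ to $n^{1/(d+4)}$, the left side falls from at least $n^{2\varepsilon}/\sigma$ to $1/\sigma$. The right side stays between $n^c$ and $n^\varepsilon$. So there is a solution, and we put $h_n=1/T$. The proof of Theorem 3(a) now gives $\widehat D_n\le n^{-c}$.

Finally, $\min G>0$ and $\lambda\ge n^c$. The coupling of Step one, applied to $-\xi_n$, shows that $\xi_n>0$ on $I^d$ with probability $1-O(1/T)$. On this event $\max|\xi_n|=\max\xi_n$. ∎
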